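# Bicriteria Near-Minimal-Order Interval Observers for Well-Conditioned Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many intervals an observer must propagate to reach a given noise gain on a given continuous-time linear plant. The observer may use any constant linear coordinates, square or redundant, and any gains. Let $n$ be the state dimension, $\Gamma$ the target gain and $P=20n\Gamma\chi$. Here $\chi$ is a conditioning parameter of the normalized plant, which is small if the plant has well-conditioned eigenvectors or is robustly observable. We prove that every observer of order $m$ and gain at most $\Gamma$ can be replaced by an almost decoupled bank of filters of order $O(n+m\log n)$ and gain at most $P^{12}$. We then define an index of the plant that bounds the minimal order $m^*$ from below, and give an algorithm that chooses the order, coordinates and gains together. For each integer $1\le\nu\le n$, it returns an observer of order $O(n+\nu n^{1/\nu}m^*)$ and gain $P^{O(\nu)}$, using a number of exact linear algebra operations polynomial in $P$. The lower bound extends to bounded Jacobian plants with linear outputs, and the construction tolerates small nonlinear remainders.

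## 1 Introduction

An interval observer encloses the state of an uncertain system by propagating a box. Its accuracy depends on the coordinates in which the box is drawn, and its cost depends on their number. A designer therefore wants to know, for the plant at hand, how many coordinates a given accuracy requires and how to find them.

We answer both questions approximately for continuous-time (CT) linear plants that satisfy a conditioning assumption. The guarantees are bicriteria: both the order and the gain are relaxed by stated amounts.

### 1.1 Literature Review

Khajenejad, Pati and Yong [1] optimize three observer gains once a square coordinate transformation has been fixed; see also [2]. They show that the transformation can decide feasibility, and they note the lack of a method that designs it together with the gains. Transformations can be obtained from Sylvester equations [3, 4], following Luenberger [5], and optimizing the choices this involves is left as future work in [4]. Time-varying transformations [6] are an alternative that we do not consider.

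The closest work is by Zhu, Pati and Yong [7]. Using Polański's polygonal Lyapunov functions [8], they show that every detectable linear plant has an interval observer in constant, possibly redundant, coordinates. Their order is determined by a Luenberger gain chosen beforehand, and is not compared with the order of other observers of similar accuracy.

On the side of lower bounds, the Dmitriev–Dynkin theorem [9] limits how weakly damped one eigenvalue of a small Markov generator can be. Baumann and Linnhoff-Popien [10] give a bound for several eigenvalues. Eigenvalue bounds alone do not answer our question, because the poles of an observer for an observable plant can be placed anywhere. Section 5 gives two plants with the same state matrix and number of sensors that need very different orders.

Our results hold plant by plant. Theorem 1 shows that a bank of filters nearly matches every observer, however its coordinates are coupled. Theorem 2 turns this into a computable lower bound and a design algorithm.

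Several tools are borrowed. The filters are those of [8]. The counting step of Lemma 2 is a quadratic-form counterpart of the inequality in [10]. Lemma 3 adapts the random regularization method of Banks, Kulkarni, Mukherjee and Srivastava [13] to perturbations that act through output injection.

## 2 Preliminaries

*Notation.* Vector and matrix inequalities are entrywise, $\succeq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector. Unmarked norms are Euclidean or spectral. As in [1], $M^\oplus=\max(M,0)$, $M^\ominus=M^\oplus-M$ and $|M|=M^\oplus+M^\ominus$. For square $M$, let $M^\downarrow$ be the off-diagonal part of $M^\ominus$, and put $M^\uparrow=M+M^\downarrow$ and $M^{\rm m}=M^\uparrow+M^\downarrow$. The Metzler matrix $M^{\rm m}$ is Hurwitz exactly when $M^{\rm m}r<0$ for some $r>0$, and then $(-M^{\rm m})^{-1}\ge0$.

Whenever we write $H=U+\mathrm iJ$, the matrices $U$ and $J$ are Hermitian. For $\operatorname{Re}\lambda<0$, the *quality factor* is $Q(\lambda)=|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|$.

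**Proposition 1 (Obrechkoff's Inequality)** [11, (1.3)]. *For $0\le\theta\le\pi/2$, a polynomial of degree $m$ with positive coefficients has at most $2\theta m/\pi$ zeros with $|\arg z|\le\theta$.*

**Proposition 2 (Phase Majorization)** [12, Lemma 2.3, with congruence invariance]. *Let $H=U+\mathrm iJ$ with $U\succ0$, and let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $U^{-1}J$. If $X\succ0$, the eigenvalues of $X^{-1}H$ have positive real parts. The arguments of any $r$ of them sum to at most $\sum_{j\le r}\arctan t_j$.*

**Proposition 3 (Pseudospectral Area)** [13]. *If $F$ has simple eigenvalues and its spectral projectors have norms $\kappa_j$, then*
$$\lim_{t\downarrow0}\frac{\operatorname{area}\{z\in\mathbb C:\sigma_{\min}(F-zI)\le t\}}{\pi t^2}=\sum_j\kappa_j^2 .$$

**Proposition 4 (Barycentric Spanners)** [14]. *From a finite list of vectors spanning a $d$-dimensional space, one can select $d$ vectors so that every vector in the list is a combination of them with coefficients of modulus at most $2$. This takes polynomially many arithmetic operations.*

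The determinant-exchange proof of Proposition 4 is the same over $\mathbb C$ as over $\mathbb R$.

## 3 Problem Formulation

***System Dynamics.*** We consider
$$\dot x=Ax+w,\qquad y=Cx+v,\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $n\ge2$ and $p\le n$. Known inputs do not affect interval widths and are omitted.

**Assumption 1 (Known Bounds and Normalization).** Bounds $\underline w\le w\le\overline w$, $\underline v\le v\le\overline v$ and a box containing $x_0$ are known. Time and outputs are scaled so that $\|A\|,\|C\|\le1$.

**Assumption 2 (Conditioning).** Let $\sigma(z)=\sigma_{\min}\begin{bmatrix}A-zI\\ C\end{bmatrix}$. A number $\chi\ge1$ is known such that
$$\operatorname{area}\{z\in\mathbb C:\sigma(z)\le t\}\le\pi\chi^2t^2\qquad\text{for all }t>0 .$$

**Remark 1 (Scope of Assumption 2).** Either of the following conditions suffices.

- If $A$ has an eigenvector matrix $V$, then $\sigma(z)\ge\operatorname{dist}(z,\operatorname{spec}A)/\operatorname{cond}V$. So $\chi=\sqrt n\operatorname{cond}V$ works for every $C$. For normal $A$, this is $\sqrt n$.
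- If $(A,C)$ is observable with margin $\eta=\min_z\sigma(z)$, then $\chi=2/\eta$ works. Indeed $\eta\le1$, and the set in question is empty for $t<\eta$ and always lies in $|z|\le1+t$.

Thus $\chi$ has to be large only when the plant is both nearly unobservable and badly diagonalizable.

**Definition 1 (Interval Observer, Order and Gain).** An *interval observer of order* $m\ge1$ is a tuple $(S,M,K,G,N)$ of real matrices, with $S\in\mathbb R^{m\times n}$, such that
$$SA=MS+KC,\qquad GS+NC=I,\qquad M^{\rm m}\text{ is Hurwitz}.\tag{2}$$
Its lower framers for $z=Sx$ and $x$ are
$$\begin{aligned}\dot{\underline z}&=M^\uparrow\underline z-M^\downarrow\overline z+Ky+S^\oplus\underline w-S^\ominus\overline w+K^\ominus\underline v-K^\oplus\overline v,\\ \underline x&=G^\oplus\underline z-G^\ominus\overline z+Ny+N^\ominus\underline v-N^\oplus\overline v.\end{aligned}$$
The upper framers are obtained by exchanging upper and lower bars, and the initial box contains $Sx_0$. The *gain* is
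$$\Big\|\,|G|(-M^{\rm m})^{-1}\big(|S|\mathbf 1+|K|\mathbf 1\big)+|N|\mathbf 1\Big\|_\infty .\tag{3}$$

These framers form the embedding system of $\dot z=Mz+K(y-v)+Sw$, $x=Gz+N(y-v)$, so they enclose the state [1]. Their widths obey
$$\dot e_z=M^{\rm m}e_z+|S|\delta_w+|K|\delta_v,\qquad e_x=|G|e_z+|N|\delta_v,\tag{4}$$
where $\delta_w=\overline w-\underline w$ and $\delta_v=\overline v-\underline v$. This system is positive and input-to-state stable, and (3) is its $L_\infty$ gain. Its $L_1$ and $\mathcal H_\infty$ gains are the $1$- and $2$-norms of the same static gain matrix [15], so they lie within a factor $2n$ of (3).

**Remark 2 (Designs Covered).** Apply the observer of [1] to (1), with any transformation $S_0$ and gains $T,N_0,L$. It satisfies (2) with
$$S=TS_0,\quad M=M_x,\quad K=M_xN_0+L,\quad G=S_0^{-1},\quad N=S_0^{-1}N_0 .$$
The time-invariant CT observers of [4, 7] also have the form (2).

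**Problem 1 (Joint Design of Order, Coordinates and Gains).** Given $\Gamma\ge1$, let $m^*(\Gamma)$ be the least order of an interval observer with gain at most $\Gamma$, or $\infty$ if there is none. Estimate $m^*(\Gamma)$, and construct an observer of nearly that order with a controlled loss in gain.

## 4 Proposed Interval Observer

Throughout this section Assumptions 1 and 2 hold, $\Gamma\ge1$ is fixed, and
$$P=20n\Gamma\chi,\qquad\gamma=12n\Gamma^2,\qquad\varepsilon=P^{-40n}.$$

### 4.1 Observer Structure and Correctness

We append a very weak fictitious measurement of the whole state, and remove it at the end of the construction. Put
$$C_\varepsilon=\begin{bmatrix}C\\ \varepsilon I\end{bmatrix},\qquad \mathcal T(z)=\begin{bmatrix}A-zI\\-C_\varepsilon\end{bmatrix},\qquad\sigma_\varepsilon(z)=\sigma_{\min}\mathcal T(z)=\sqrt{\sigma(z)^2+\varepsilon^2}.$$
The function $\sigma_\varepsilon$ is $1$-Lipschitz. The layer-cake formula and Assumption 2 give
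$$\int_{|z|\le2P^2}\frac{d^2z}{\sigma_\varepsilon(z)^2}\le\int_0^1\frac{2\pi\chi^2t^3\,dt}{(t^2+\varepsilon^2)^2}+4\pi P^4\le\pi\chi^2\ln(1+\varepsilon^{-2})+4\pi P^4\le5\pi P^4 .\tag{5}$$
The last step uses $\chi\le P$ and $1+80n\ln P\le P^2$.

**Definition 2 (Mode).** A *mode* is a triple $(\lambda,s,k)$, where $\operatorname{Re}\lambda<0$ and $s,k$ are complex row vectors with
$$sA=\lambda s+kC_\varepsilon,\qquad\|s\|^2+\|k\|^2=1 .$$
Equivalently, $(s,k)$ is a unit vector in the left kernel of $\mathcal T(\lambda)$.

The next lemma tracks each mode by a ring of $O(1+Q(\lambda))$ intervals.

**Lemma 1 (Filter Banks).** *Let $(\lambda_j,s_j,k_j)$ be finitely many modes with $\operatorname{Re}\lambda_j\le-a<0$. Suppose each row of $I_n$ is a combination of the $s_j$ whose coefficients have $\ell_1$ norm at most $B$. If $\Gamma'=8\sqrt nB/a$ satisfies $\varepsilon\Gamma'\le1$, then (1) has an interval observer of order at most $\sum_j(2+4Q(\lambda_j))$ and gain at most $\Gamma'$.*

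*Proof.* Consider one mode, with $\omega=\operatorname{Im}\lambda$. Let $\ell=\max(2,\lceil4Q(\lambda)\rceil)$ and $\zeta=e^{\pm\mathrm i\pi/\ell}$, with the sign of $\omega$. Then $\lambda=-b_0+b_1\zeta$, where
$$b_1=\frac{|\omega|}{\sin(\pi/\ell)},\qquad b_0-b_1=|\operatorname{Re}\lambda|-|\omega|\tan\frac{\pi}{2\ell}\ge\frac a2 .$$
The inequality holds because $\tan(\pi/2\ell)\le2/\ell$.

Put $S_t=\operatorname{Re}(\zeta^ts)$. Then $S_\ell=-S_0$, and
$$S_tA=-b_0S_t+b_1S_{t+1}+\operatorname{Re}(\zeta^tk)C_\varepsilon,\qquad s=\frac2\ell\sum_{t=0}^{\ell-1}\zeta^{-t}S_t .$$
Stacking the rows $S_0,\dots,S_{\ell-1}$ of all modes gives
$$SA=M_0S+KC+\varepsilon K',\qquad M_0^{\rm m}\mathbf 1\le-\tfrac a2\mathbf 1,$$
with $M_0$ block diagonal. Taking real parts in the representation of $I_n$ gives a real $G$ with $GS=I$ and $|G|\mathbf 1\le2B\mathbf 1$.

Set $M=M_0+\varepsilon K'G$ and $N=0$. Both identities in (2) then hold. Let $\rho=4\sqrt n/a$, so that $\varepsilon\rho|G|\mathbf 1\le\varepsilon\Gamma'\mathbf 1\le\mathbf 1$. Each row of $[S\ K\ K']$ has $\ell_1$ norm at most $\sqrt{3n}$. Hence
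$$M^{\rm m}\rho\mathbf 1\le-2\sqrt n\,\mathbf 1+|K'|\mathbf 1<-|S|\mathbf 1-|K|\mathbf 1 .$$
So $M^{\rm m}$ is Hurwitz, and the gain is at most $2B\rho=\Gamma'$. ∎

We call this observer a *filter bank*. It uses only the real measurement $y$, and its rings interact only through $\varepsilon K'G$. For $a=P^{-2}$, we have $\Gamma'\le P^3B$.

### 4.2 Comparison with an Arbitrary Observer

We first extract a quadratic certificate from any interval observer. Its norm depends on the gain but not on the order. The order instead limits the number of directions in which rotation dominates dissipation.

**Lemma 2 (Quadratic Certificate).** *Suppose an observer of order $m$ has gain at most $\Gamma$. Then there are real matrices $X\succeq0$ and $Y$, with $\|X\|,\|Y\|\le\gamma$, such that $H=YC-XA=U+\mathrm iJ$ has the following properties.*

*(i) $U\succeq I$.*

*(ii) For every $q\ge1$, the inequality $|x^*Jx|\le q\,x^*Ux$ holds on a subspace of $\mathbb C^n$ of codimension at most $2m/q$.*

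*Proof.* For small $\tau>0$, the vector $r=(-M^{\rm m})^{-1}(|S|\mathbf 1+|K|\mathbf 1+\tau\mathbf 1)$ is positive and satisfies $|G|r+|N|\mathbf 1\le2\Gamma\mathbf 1$. Rescale the observer coordinates so that $r=\mathbf 1$. Then
$$h:=-M^{\rm m}\mathbf 1>|S|\mathbf 1+|K|\mathbf 1,\qquad|G|\mathbf 1+|N|\mathbf 1\le2\Gamma\mathbf 1 .\tag{6}$$

Every row $S_i$ has norm at most $1$. To see this, take a unit vector $x$ and an index $i$ maximizing $|S_ix|$. Then
$$h_i|S_ix|\le|(MSx)_i|=|S_iAx-K_iCx|\le h_i .$$

Define $\alpha_i=1/m+\sum_j|G_{ji}|$ and $\beta_l=\sum_j|N_{jl}|$. By (6), all these numbers together sum to at most $3n\Gamma$. Let
$$\mu^\top=\alpha^\top(-M^{\rm m})^{-1}>0,\qquad D=\operatorname{diag}\mu,\qquad H_0=-DM=U_0+\mathrm iJ_0 .$$
The diagonal entry $(H_0)_{ii}$ exceeds the absolute off-diagonal sum of its row by $\mu_ih_i$, and that of its column by $\alpha_i$. In particular $U_0\succeq\frac12\operatorname{diag}\alpha$.

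Set $X=4\Gamma S^\top DS$ and $Y=4\Gamma\big(S^\top DK+\tfrac12C^\top\operatorname{diag}\beta\big)$. Since $\|S_i\|\le1$, both $\|S^\top DS\|$ and $\|S^\top DK\|$ are at most $\mu^\top h=\sum_i\alpha_i$. This gives the norm bounds. By (2),
$$H=4\Gamma\big(S^\top H_0S+\tfrac12C^\top(\operatorname{diag}\beta)C\big).\tag{7}$$
Apply Cauchy–Schwarz to each row of $x=GSx+NCx$ and use (6):
$$\|x\|^2\le2\Gamma\Big(\sum_i\alpha_i|S_ix|^2+\sum_l\beta_l|C_lx|^2\Big)\le x^*Ux .$$
This proves (i).

For (ii), expand $f(z)=\det(H_0+zH_0^\top)$ by multilinearity in the rows. Each term is a power of $z$ times the determinant of a real, strictly row diagonally dominant matrix with positive diagonal. Such determinants are positive, so $f$ has degree $m$ and positive coefficients.

If $t_j$ are the eigenvalues of $U_0^{-1}J_0$, then
$$f(z)=\det U_0\prod_j\big((1+\mathrm it_j)+z(1-\mathrm it_j)\big).$$
An eigenvalue with $|t_j|\ge q$ gives a zero with $|\arg z|\le2\arctan(1/q)$. By Proposition 1, there are at most $2m/q$ such eigenvalues. On the span of the remaining eigenvectors, $|\xi^*J_0\xi|\le q\,\xi^*U_0\xi$. By (7), the preimage of this span under $S$ has the required property. ∎

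The Luenberger observer associated with $(X,Y)$ may have very badly conditioned eigenvectors. A small random change of its gain repairs them, and the certificate keeps the quality factors under control.

**Lemma 3 (A Well-Conditioned Basis of Modes).** *Suppose an observer of order $m$ has gain at most $\Gamma$. Then there are $n$ modes $(\lambda_j,s_j,k_j)$ with the following properties.*

*(i) $|\lambda_j|\le P^2$ and $\operatorname{Re}\lambda_j\le-8P^{-2}$.*

*(ii) For every $q\ge7$, at most $25m/q$ of them have $Q(\lambda_j)>q$.*

*(iii) The matrix with rows $s_j$ has smallest singular value at least $P^{-8}$.*

*Proof.* Take $X,Y,H$ from Lemma 2. Let $\Xi\in\mathbb C^{n\times(p+n)}$ have independent entries, uniform in the unit disc. Put
$$X_1=X+\tfrac14I,\qquad\delta=\frac1{16n\gamma},\qquad L=[X_1^{-1}Y\ \ 0]+\delta\Xi,\qquad F=A-LC_\varepsilon .$$
We have $\|X_1\|\le2\gamma$ and $\|\Xi C_\varepsilon\|\le2n$. Both $1+\|L\|$ and $1+\|F\|$ are at most $5\gamma\le P^2$.

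Since $C_\varepsilon$ has full column rank, $F$ has a density, so its eigenvalues $\lambda_j$ are almost surely simple. Let $s_j$ be its left eigenvectors and $k_j=s_jL$, normalized as in Definition 2.

*Proof of (i).* The matrix
$$H_1=-X_1F=H-\tfrac14A+\delta X_1\Xi C_\varepsilon=U_1+\mathrm iJ_1$$
satisfies $\|H_1-H\|\le\frac12$. Hence $U_1\succeq U/2\succeq I/2$. Evaluating $H_1$ on a right eigenvector of $F$ gives $\operatorname{Re}\lambda_j\le-1/(4\gamma)\le-8P^{-2}$.

*Proof of (ii).* On the subspace in Lemma 2(ii),
$$|x^*J_1x|\le(q+\tfrac12)\,x^*Ux\le3q\,x^*U_1x .$$
By the minimax principle, the $j$th largest eigenvalue of $U_1^{-1}J_1$ is at most $\max(3,6m/j)$.

Now let $q\ge7$, and suppose $r\ge1$ eigenvalues of $-F=X_1^{-1}H_1$ have argument greater than $\arctan q$. Apply Proposition 2, subtract both sides from $r\pi/2$, and use $\arctan t\ge0.96t$ on $[0,\frac13]$:
$$\frac rq\ge\sum_{j\le r}\arctan\min\Big(\frac13,\frac j{6m}\Big)\ge0.48\,r\min\Big(\frac13,\frac r{6m}\Big).$$
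Since $1/q<0.16$, it follows that $r\le12.5m/q$. The same argument for $H_1^*$ counts the arguments below $-\arctan q$. Thus (i) and (ii) hold almost surely.

*Proof of (iii).* Fix $z$ and $0<t\le\varepsilon/(2\sqrt n)$. For each $i$, choose measurably a unit vector $u_i$ annihilated by all rows of $F-zI$ except possibly the $i$th. This choice need not involve row $i$ of $\Xi$.

Suppose $\sigma_{\min}(F-zI)\le t$. A unit left singular vector has an entry of modulus at least $n^{-1/2}$, so some row $i$ lies within $t\sqrt n$ of the span of the others. For that $i$,
$$\|(F-zI)u_i\|=|(F-zI)_iu_i|\le t\sqrt n .\tag{8}$$
It follows that
$$\sigma_\varepsilon(z)\le\|(A-zI)u_i\|+\|C_\varepsilon u_i\|\le\varepsilon/2+5\gamma\|C_\varepsilon u_i\| .$$
So some entry $l$ of $C_\varepsilon u_i$ has modulus at least $\sigma_\varepsilon(z)/(10\gamma\sqrt{2n})$.

The existence of such an entry depends only on the other rows of $\Xi$. Conditionally on all entries except $\Xi_{il}$, the number $(F-zI)_iu_i$ is uniform in a disc of radius $\delta|(C_\varepsilon u_i)_l|$. Bounding the probability of (8) and summing over $i$ gives
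$$\Pr\{\sigma_{\min}(F-zI)\le t\}\le\frac{200\gamma^2n^3t^2}{\delta^2\sigma_\varepsilon(z)^2}=\frac{51200\,\gamma^4n^5t^2}{\sigma_\varepsilon(z)^2}.$$

The event is empty for $|z|>P^2$. Integrate over $z$ using (5), divide by $\pi t^2$, and let $t\downarrow0$. Proposition 3 and Fatou's lemma yield
$$\mathbb E\sum_j\kappa_j^2\le256000\,\gamma^4n^5P^4 .$$
Fix an outcome satisfying this bound. We have $\|s_j\|\ge1/(5\gamma)$, and column $j$ of the inverse of the matrix with rows $s_j$ has norm $\kappa_j/\|s_j\|$. The squared Frobenius norm of that inverse is therefore at most
$$6.4\cdot10^6\,\gamma^6n^5P^4\le2\cdot10^{13}\,n^{11}\Gamma^{12}P^4\le P^{16}.\qquad∎$$

**Theorem 1 (Filter Banks Nearly Match Every Observer).** *Under Assumptions 1 and 2, suppose (1) has an interval observer of order $m$ and gain at most $\Gamma$. Then it has a filter bank of order at most $30n+100m(1+\ln n)$ and gain at most $P^{12}$.*

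*Proof.* Take the modes of Lemma 3. By (ii), the $j$th largest quality factor is at most $\max(7,25m/j)$. By (iii), Lemma 1 applies with $a=P^{-2}$ and $B=\sqrt nP^8\le P^9$. The gain is at most $P^{12}$, and the order is at most $\sum_{j\le n}(30+100m/j)$. ∎

### 4.3 Observer Design

Theorem 1 starts from a good observer. We now find suitable modes from $(A,C,\Gamma,\chi)$ alone.

*Candidates.* Start with the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le P^2$. Split a square into four whenever its half-diagonal exceeds $P^{-9}\sigma_\varepsilon(z)$, where $z$ is its center. This terminates because $\sigma_\varepsilon\ge\varepsilon$. At each final center $\lambda$ with $\operatorname{Re}\lambda\le-P^{-2}$, compute an orthonormal basis of the left kernel of $\mathcal T(\lambda)$. The resulting modes are the *candidates*.

There are at most $P^{24}$ candidates. Indeed, consider a final square with half-diagonal $h$. Its parent was split, so $\sigma_\varepsilon\le2hP^9+2h\le3hP^9$ on it. It therefore contributes at least $\frac29P^{-18}$ to the integral (5). So there are at most $71P^{22}$ final squares, and each supplies at most $2n$ candidates.

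**Definition 3 (Order Index).** Let
$$W(q)=\sum_{\text{candidates with }Q(\lambda)\le q}s^*s,$$
and let $d(q)$ be the number of eigenvalues of $W(q)$ below $P^{-18}$. The *order index* is
$$\mathfrak m(\Gamma)=\sup_{q\ge8}\,q\,d(q).$$

Thus $d(q)$ counts the directions that filters of quality factor at most $q$ fail to resolve. All candidates have $Q\le P^4$, so either $\mathfrak m(\Gamma)\le nP^4$ or $\mathfrak m(\Gamma)=\infty$.

**Theorem 2 (Near-Minimal-Order Design).** *Under Assumptions 1 and 2, the following statements hold for every $\Gamma\ge1$.*

*(i) $m^*(\Gamma)\ge\mathfrak m(\Gamma)/29$.*

*(ii) If $\mathfrak m(\Gamma)<\infty$, then for each integer $1\le\nu\le n$ one can construct an interval observer with*
$$\text{order}\le40n+10\,\nu n^{1/\nu}\,\mathfrak m(\Gamma),\qquad\text{gain}\le P^{22\nu+25}.$$

*(iii) The index and this observer are computed deterministically with $P^{O(1)}$ exact scalar operations and singular value decompositions.*

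*In particular, the constructed order is at most $40n+290\,\nu n^{1/\nu}m^*(\Gamma)$.*

*Proof of (i).* Suppose an observer of order $m$ has gain at most $\Gamma$, and let $q\ge8$. Among the modes of Lemma 3, keep those with $Q(\lambda_j)\le7q/8$. At least $n-29m/q$ are kept.

Let $\lambda_j'$ be the center of a final square containing $\lambda_j$. Then
$$|\lambda_j-\lambda_j'|\le P^{-9}\sigma_\varepsilon(\lambda_j')\le2P^{-7}\le|\operatorname{Re}\lambda_j|/100 .$$
Hence $\operatorname{Re}\lambda_j'\le-P^{-2}$ and $Q(\lambda_j')\le q$.

Let $(s_j',k_j')$ be the orthogonal projection of $(s_j,k_j)$ onto the left kernel of $\mathcal T(\lambda_j')$. Since $(s_j,k_j)\mathcal T(\lambda_j')=(\lambda_j-\lambda_j')s_j$,
$$\|s_j-s_j'\|\le|\lambda_j-\lambda_j'|/\sigma_\varepsilon(\lambda_j')\le P^{-9}.$$
So the matrix with the kept rows $s_j'$ has all its singular values at least $P^{-8}-\sqrt nP^{-9}\ge P^{-8}/2$.

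Each $s_j'$ is a combination of the candidate rows at $\lambda_j'$, with a coefficient vector of norm at most $1$. By Cauchy–Schwarz, $s_j'^*s_j'\preceq W(q)$. Therefore $W(q)\succeq\frac1n\sum_js_j'^*s_j'$. This matrix has at least $n-29m/q$ eigenvalues of size at least $P^{-16}/(4n)\ge P^{-18}$. Thus $q\,d(q)\le29m$.

*Proof of (ii).* Write $\mathfrak m=\mathfrak m(\Gamma)$ and define the levels
$$q_i=(8+\mathfrak m/n)\,n^{i/\nu},\qquad i=0,\dots,\nu .$$
Let $E_i$ be the span of the row eigenvectors of $W(q_i)$ with eigenvalue at least $P^{-18}$, and let $E_{-1}=\{0\}$. Since $q_\nu>\mathfrak m$, we have $d(q_\nu)=0$. So $E_\nu$ is the whole space.

At level $i$, project the rows $s$ of all candidates with $Q\le q_i$ onto $E_{i-1}^\perp$. Select candidates whose projections form a spanner as in Proposition 4. This selects at most $n$ modes at level $0$, and at most $d(q_{i-1})\le\mathfrak m/q_{i-1}$ modes at level $i\ge1$. Each costs at most $2+4q_i\le5q_i$ in Lemma 1. The total order is at most
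$$5nq_0+5\nu n^{1/\nu}\mathfrak m\le40n+10\nu n^{1/\nu}\mathfrak m .$$

We claim that every unit row in $E_i$ is a combination of selected rows with coefficients of $\ell_1$ norm at most $P^{22(i+1)}$. For $i=-1$ there is nothing to prove.

For $i\ge0$, a unit row in $E_i$ is a combination of candidate rows with $Q\le q_i$, with coefficients of Euclidean norm at most $P^9$. Their $\ell_1$ norm is then at most $P^{21}$. By the spanner property, each of these candidate rows can be written as
$$s=\sum_jc_js_j+\xi,\qquad\sum_j|c_j|\le2n,\qquad\xi\in E_{i-1},\qquad\|\xi\|\le3n,$$
where the $s_j$ are selected at level $i$. By induction, the total $\ell_1$ norm is at most $P^{21}(2n+3nP^{22i})\le P^{22(i+1)}$. This proves the claim.

Apply Lemma 1 with $a=P^{-2}$ and $B=P^{22\nu+22}$. Its condition on $\varepsilon$ holds because $22\nu+25\le40n$, and it gives the stated gain.

*Proof of (iii).* The subdivision tree and the candidate list have size $P^{O(1)}$. The step function $d$ changes only at the quality factors of candidates. Proposition 4 is used $\nu+1$ times, and the final order is $P^{O(1)}$. ∎

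**Remark 3 (Two Regimes).** With $\nu=\lceil\log_2n\rceil$, the order is $O(n+m^*(\Gamma)\log n)$ and the gain is $P^{O(\log n)}$. With $\nu$ fixed, the gain is polynomial in $P$ and the order is $O(n+n^{1/\nu}m^*(\Gamma))$.

The second regime determines an exponent exactly. Consider a family of plants with $\chi$ polynomial in $n$, and the infimum of those $\theta\ge1$ for which order $O(n^\theta)$ achieves polynomial gain. By Theorem 2, it equals the infimum of those $\theta\ge1$ for which $\mathfrak m(n^c)=O(n^\theta)$ for some constant $c$.

### 4.4 Bounded Jacobian Plants

Consider $\dot x=Ax+\phi(x)+w$ with the output in (1). Here $\phi$ is a Jacobian sign-stable remainder with width matrix $F_\phi$, as in [1]. Thus $|J^\phi(x)|\le F_\phi$, and the decomposition function of $\phi$ gives an enclosure of width at most $F_\phi e_x$. Add this enclosure to the bounds on $w$. The comparison system is then (4), with $\delta_w+F_\phi e_x$ in place of $\delta_w$.

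**Proposition 5 (Nonlinear Remainders).**

*(i) Suppose this comparison system is stable with gain at most $\Gamma$. Then, for every $x$, the linear plant $(A+J^\phi(x),C)$ has an observer of the same order with gain at most $\Gamma$. Hence Theorem 2(i) bounds that order from below at every Jacobian satisfying Assumptions 1 and 2.*

*(ii) If an observer for $(A,C)$ has gain at most $\Gamma'$ and $\|F_\phi\|_\infty\le1/(2\Gamma')$, its comparison system is stable with gain at most $2\Gamma'$.*

*Proof.* For (i), put $\Delta=J^\phi(x)$. The tuple $(S,\,M+S\Delta G,\,K+S\Delta N,\,G,\,N)$ satisfies the identities in (2) for $A+\Delta$. The matrices of its width system are dominated entrywise by those of the comparison system.

For (ii), the nonnegative loop matrix $|G|(-M^{\rm m})^{-1}|S|F_\phi$ has $\infty$-norm at most $\frac12$. So the positive closed loop is stable, and the Neumann series bounds its gain by $2\Gamma'$. ∎

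## 5 Illustrative Examples

Let $n=4p$, and let $A$ consist of $2p$ undamped oscillators
$$\begin{bmatrix}0&\omega_j\\-\omega_j&0\end{bmatrix},\qquad\omega_j=\frac12+\frac jn .$$
Each of the $p$ sensors measures the normalized sum of the first coordinates of a group of oscillators. Since $A$ is normal, we take $\chi=\sqrt n$. The two examples differ only in the grouping.

### 5.1 Evenly Shared Sensors

Let sensor $l$ read oscillators $l$ and $l+p$. The plant splits into observable blocks of dimension four, each with frequency gap $\frac14$. Place the poles of each block at $-1,-2,-3,-4$ and diagonalize. This gives an observer of order $n$. By compactness of the frequency range, its gain is bounded independently of $n$.

### 5.2 One Heavily Loaded Sensor

Let the first sensor read oscillators $1,\dots,p+1$, and let each other sensor read one of the rest. Let $v_j$ be a unit eigenvector for $\mathrm i\omega_j$. For a candidate and $j\le p$,
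$$sv_j=\frac{k_1C_1v_j+\varepsilon k'v_j}{\mathrm i\omega_j-\lambda},$$
where $k_1$ is the first entry of $k$ and $k'$ consists of its last $n$ entries.

Suppose $Q(\lambda)\le q$ with $8\le q\le n$. Then $|\mathrm i\omega-\lambda|\ge1/(3q)$ for $\omega\in[\frac12,1]$. Divide this interval into at most $2q$ pieces of length at most $1/(3q)$. On each piece, replace $1/(\mathrm i\omega-\lambda)$ by the first $R=\lceil23\log_2P\rceil$ terms of its Taylor series at the midpoint.

This shows that $(sv_j)_{j\le p}$ lies within $3q(2^{-R}+\varepsilon)\le P^{-22}$ of a space of dimension at most $2qR$ that does not depend on the candidate. Hence $x^*W(q)x\le P^{-20}\|x\|^2$ on a subspace of dimension at least $p-2qR$. If $p\ge32R$, we may take $q=p/(4R)$, and Theorem 2 gives
$$m^*(\Gamma)\ge\frac{p^2}{232R}.$$
So polynomial gain requires order $\Omega(n^2/\log n)$.

Conversely, put $a=1/(4n(1+\ln n))$. For each eigenvalue $\mathrm i\omega$ of $A$, take the pole $\mathrm i\omega-a$ and the sensor that reads it. In the eigenbasis, after diagonal scalings, the matrix of these modes is the identity plus a matrix with absolute row and column sums at most $\frac12$. Lemma 1 then gives order $O(n^2\log n)$ with polynomial gain.

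Regrouping the sensors thus changes the order needed for polynomial gain from linear to nearly quadratic.

## 6 Conclusion and Future Work

For every normalized CT linear plant satisfying Assumption 2, a filter bank matches any interval observer in constant linear coordinates, up to a logarithmic factor and an additive $O(n)$ in order and a loss in gain polynomial in $n\Gamma\chi$. The order index gives a lower bound for the given plant, and the same computation produces coordinates and gains that nearly meet it.

The results have three limitations. First, the exponents in the gain and operation bounds are large and have not been optimized, and we have not analyzed finite precision. Second, Theorem 1 achieves logarithmic order loss and polynomial gain together, whereas the algorithm trades one against the other. Third, the construction does not give useful bounds for plants with very large $\chi$ or large nonlinear remainders. These gaps, and the discrete-time case, remain open.
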